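# QUADRATIC LOWER BOUNDS FOR CHVÁTAL-GOMORY STYLE OPERATORS WITH SIDE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A generalized Chvátal-Gomory operator derives each cut from one valid inequality and a ground set. Pokutta proved that $n+\log n-2$ rounds can be necessary for a polytope in $[0,1]^n$ when the ground set contains $\{0,1\}^n$. We strengthen this theorem by allowing ground sets that carry information about the feasible points. Fix any family of at most $2^b$ subsets of $\{0,1\}^n$ before the polytope is given. For each cut, the operator may choose a member of the family that contains all feasible 0/1 points, intersect it with one valid half-space, and take the convex hull. We prove that for every fixed $\alpha<1$ and every family with $b\le\alpha n^2$, some polytope defined by two inequalities and the variable bounds needs $\Omega(n^2)$ rounds. The order of this bound is optimal. So is the range of $b$: for $b=(1-o(1))n^2$ there is a family for which every polytope in the cube has rank $o(n^2)$. In particular, a second inequality with integral coefficients of absolute value at most $2^{\alpha n}$ leaves the worst-case rank quadratic, although two unrestricted inequalities reduce it to at most $n$.

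## 1. INTRODUCTION

The rank of a polytope with respect to a cutting-plane operator is the number of rounds needed to reach its integral hull. For the Chvátal-Gomory operator and polytopes in $[0,1]^n$, Eisenbrand and Schulz [2003] showed that the rank is $O(n^2\log n)$ and can exceed $n$. Rothvoß and Sanità [2017] found polytopes of rank $\Omega(n^2)$, and Del Pia [2026] proved the matching upper bound $O(n^2)$.

Pokutta [2011] argued that ranks above $n$ are caused by a shortage of information. His operator $GCG_S$ lowers the right-hand side of each valid inequality until the hyperplane meets a ground set $S$; see also Dunkel and Schulz [2012] and Dash et al. [2022]. His main result, Theorem 5.1 of that paper, gives polytopes of rank at least $n+\log n-2$ for all $\{0,1\}^n\subseteq S\subseteq\mathbb Z^n$. He also showed that an operator using two inequalities at a time can finish in $n$ rounds. He left open whether the lower bound extends to the knapsack closure of Fischetti and Lodi [2010], which takes the convex hull of the 0/1 solutions of each valid inequality. For that closure, Dash and Dubey [2021] proved a lower bound of $n$.

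This raises a quantitative question: how much must an operator know, beyond a single inequality, to avoid quadratic rank? We model additional knowledge by *side constraints*, that is, ground sets that exclude some infeasible 0/1 points. The operator has a fixed family of at most $2^b$ such sets and may choose a different one for each cut. Each cut thus uses one arbitrary valid inequality and a side constraint specified by $b$ bits.

**Contribution.** Let $r(n,b)$ be the worst-case rank in $[0,1]^n$ for the best family of this size (Definition 2.1). For an absolute constant $C$ and all $C\log n/n\le\delta\le1$, we prove

$$\Omega(\delta^2n^2)\ \le\ r\big(n,(1-\delta)n^2\big)\ \le\ O\big(\delta^{1/4}\log(2/\delta)\,n^2\big).$$

The lower bound (Theorem 5.1) is the main result. It improves Pokutta's theorem in three respects. For fixed $\delta$ the bound is quadratic. All knapsack cuts are allowed. Most importantly, the ground sets may be arbitrary subsets of the cube, and there may be $2^{(1-\delta)n^2}$ of them. The hard polytope necessarily depends on the family, and our proof of its existence is not constructive.

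The upper bound (Theorem 6.5) shows that the restriction on the size of the family is the right one: $r(n,b)=\Theta(n^2)$ if and only if $\limsup b/n^2<1$.

The proofs use several earlier ideas. Following a point along a ray goes back to Chvátal et al. [1989]. From Rothvoß and Sanità [2017] we take the use of a badly approximable knapsack constraint with one fractional point just outside it, the observation that useful cuts are nearly parallel to this constraint, and the device of keeping several disjoint blocks of items for rounding. They bound the progress of a cut through the length of its integral normal. This does not control knapsack cuts, so we replace it by a density estimate for subset sums. We then handle side constraints by a counting argument. The upper bound combines a compression lemma with the scaling method of Eisenbrand and Schulz [2003] and Del Pia [2026].

**Outline.** Section 2 defines the operators. Section 3 constructs an instance on which a single inequality makes slow progress, and Section 4 hides this instance from a given family of side constraints. Section 5 contains the lower bound and Section 6 the upper bound. Section 7 concludes.

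## 2. OPERATORS WITH SIDE CONSTRAINTS

We write $\mathbf 1$ for the all-one vector, $\log$ for the binary logarithm, and $\langle t\rangle$ for the distance from $t$ to the nearest integer. Half-spaces are closed, and we count the whole space as one. For a compact convex set $P\subseteq[0,1]^n$, let $P_I:=\operatorname{conv}(P\cap\{0,1\}^n)$, and let $P'$ be its Chvátal-Gomory closure. A polytope is *almost integral* if its intersection with each facet of the cube is integral. Throughout, $n\ge2$.

**Definition 2.1.** Let $\mathcal S$ be a family of subsets of $\{0,1\}^n$. A set $S\in\mathcal S\cup\{\{0,1\}^n\}$ is *admissible* for $P$ if $P\cap\{0,1\}^n\subseteq S$. We define

$$K_{\mathcal S}(P):=\bigcap_{S\text{ admissible}}\ \bigcap_{\substack{H\text{ half-space}\\ P\subseteq H}}\operatorname{conv}(S\cap H).$$

The *rank* $\operatorname{rk}_{\mathcal S}(P)$ is the least $t$ with $K_{\mathcal S}^t(P)=P_I$. Finally,

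$$r(n,b):=\min_{|\mathcal S|\le2^b}\ \max_{P\subseteq[0,1]^n\text{ polytope}}\operatorname{rk}_{\mathcal S}(P).$$

A side constraint only has to hold for the integral points of $P$, and it need not be derived. The empty family gives the knapsack closure $K_\emptyset$.

**Remark 2.2.** The following properties are direct consequences of the definition.

1. $K_{\mathcal S}(P)$ is an intersection of finitely many 0/1 polytopes, and $P_I\subseteq K_{\mathcal S}(P)\subseteq P\cap P'$. The admissible sets are therefore the same in every round.
2. $K_{\mathcal S}$ is monotone on sets with the same 0/1 points. Hence lower bounds on $\operatorname{rk}_{\mathcal S}$ apply to each operator $M$ that satisfies $K_{\mathcal S}(P)\subseteq M(P)\subseteq P$ for all $P$.
3. Suppose that $M$ never removes a 0/1 point and *deduces from single inequalities*: its values are closed convex sets, and each inequality valid for $M(P)$ is valid for $M([0,1]^n\cap H)$ for some half-space $H\supseteq P$. Then $K_\emptyset(P)\subseteq M(P)$. Likewise $K_\emptyset(P)\subseteq GCG_S(P)$ whenever $\{0,1\}^n\subseteq S\subseteq\mathbb Z^n$.

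We use two results from the literature.

**Theorem 2.3** (Del Pia [2026]). *Every polytope in $[0,1]^n$ has Chvátal-Gomory rank $O(n^2)$.*

By Remark 2.2, it follows that $\operatorname{rk}_{\mathcal S}(P)=O(n^2)$ for every $\mathcal S$.

A *threshold set* is the intersection of $\{0,1\}^n$ with a half-space. Let $t_n$ be the number of threshold sets.

**Theorem 2.4** (Kahn et al. [1995, Section 4]). *We have $n^2-O(n\log n)\le\log t_n\le n^2$.*

The upper bound is classical (see Muroga [1971]), and the lower bound sharpens a theorem of Zuev [1989]. Taking all threshold sets as side constraints shows that $r(n,n^2)=1$.

## 3. SLOW PROGRESS FROM A SINGLE INEQUALITY

We first construct weights whose subset sums remain dense under small perturbations. Put $\gamma:=2^{-24}$, and let $m\ge7$ be an integer.

**Lemma 3.1.** *There is $w\in\mathbb Q^{2m}$ with $w_i=2^{-i}$ and $0\le w_{m+i}\le2^{-i}$ for $1\le i\le m$, such that*

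$$\sum_{j=1}^{2m}\langle\tau w_j\rangle^2\ge\gamma\ln(1+\tau^2)\qquad\text{for all real }|\tau|\le2^m.$$

*Proof.* We may assume $\tau\ge0$. For $\tau\le1/2$ the first term is $\tau^2/4$. For $1/2\le\tau<64$, some $i\le7$ has $\tau w_i\in[1/4,1/2)$, so the sum is at least $1/16$. Both estimates suffice.

Choose the $w_{m+i}$ independently and uniformly from $[0,2^{-i}]$. Let $6\le k\le m$ and $\tau\in[2^k,2^{k+1})\cap2^{-10}\mathbb Z$. For $i\le k$, the number $\tau w_{m+i}$ is uniform on an interval of length at least one. Hence $\langle\tau w_{m+i}\rangle\le2^{-10}$ has probability at most $2^{-8}$. The probability that this happens for at least $k/2$ indices $i\le k$ is at most $2^k2^{-4k}$.

There are $2^{k+10}$ grid points for each $k$, and $\sum_{k\ge6}2^{10-2k}<1$. So some choice avoids all these events. Avoiding them is an open condition, so the choice can be made rational.

Rounding an arbitrary $\tau\in[2^k,2^{k+1})$ down to the grid changes each $\tau w_j$ by at most $2^{-11}$. The sum is therefore at least $(k/2)2^{-22}$, while $\ln(1+\tau^2)\le2k$. □

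Fix such a $w$, and let $w^{(R)}$ consist of $R$ copies of it. Define

$$\eta(\varepsilon):=\frac{\varepsilon}{\ln(1/\varepsilon)}.$$

The next lemma shows that a perturbation of size $\varepsilon$ can only open gaps of size $O(\eta(\varepsilon))$ between the central subset sums.

**Lemma 3.2.** *There is an absolute constant $R\in\mathbb N$ with the following property. Let $2^{-m/2}\le\varepsilon\le1/10$, $\|a-w^{(R)}\|_1\le\varepsilon$ and $|t|\le1$. Then some $x\in\{0,1\}^{2mR}$ satisfies*

$$|a(x-\tfrac12\mathbf 1)-t|\le\eta(\varepsilon).$$

*Proof.* Put $T:=1/\eta(\varepsilon)$, so that $1\le T\le2^m$. For uniformly random $x$, the variable $Z:=a(x-\frac12\mathbf 1)$ has characteristic function

$$\phi(\tau):=\mathbb E\exp(2\pi\mathrm i\tau Z)=\prod_j\cos(\pi\tau a_j).$$

We have $|\cos\pi s|\le\exp(-4\langle s\rangle^2)$, and $s\mapsto\langle s\rangle^2$ is 1-Lipschitz. For $|\tau|\le T$, Lemma 3.1 gives

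$$|\phi(\tau)|\le(1+\tau^2)^{-4\gamma R}\exp(4|\tau|\varepsilon)\le81(1+\tau^2)^{4-4\gamma R}.\tag{3.1}$$

In the last step we used that $\exp(|\tau|\varepsilon)\le3$ for $|\tau|\le1/\varepsilon$, and that $\exp(|\tau|\varepsilon)\le1/\varepsilon\le|\tau|$ for $1/\varepsilon\le|\tau|\le T$.

We test against Selberg's minorant (see Vaaler [1985]). Let $\chi(s):=1-|s|+\sin(2\pi|s|)/(2\pi)$ on $[-1,1]$. This function decreases from $1$ to $0$ on $[0,1]$, and $\chi(1/2)=1/2$. Direct integration gives

$$\psi(v):=\int_{-1}^1\chi(s)\exp(2\pi\mathrm isv)\,ds=\frac{\sin^2\pi v}{\pi^2v^2(1-v^2)},$$

so $\psi(v)\le0$ for $|v|>1$. It therefore suffices to prove that

$$T\cdot\mathbb E\,\psi(T(Z-t))=\int_{-T}^T\chi(\tau/T)\,\phi(\tau)\cos(2\pi\tau t)\,d\tau$$

is positive.

For $|\tau|\le1/8$, the first and third factors are at least $1/2$. Also $\phi(\tau)\ge0$ there, because $\|a\|_\infty\le1$. Since $\|a\|_2\le\sqrt{2R/3}+\varepsilon\le\sqrt R$, we have

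$$\phi(\tau)\ge1-\pi^2\tau^2R/2\ge1/2\qquad\text{for }|\tau|\le1/(8\sqrt R).$$

The range $|\tau|\le1/8$ thus contributes at least $1/(32\sqrt R)$. If $4\gamma R\ge5$, then by (3.1) the remaining range contributes at most $81\pi(65/64)^{5-4\gamma R}$ in absolute value. This is less than $1/(32\sqrt R)$ for a sufficiently large absolute constant $R$. □

Fix this $R$, and put $L:=24R$ and $N:=2mRL$. Let $W\in\mathbb Q^{N+1}$ consist of $L$ *blocks* equal to $w^{(R)}$, followed by one entry $0$. Then $W_1=\|W\|_\infty=1/2$ and $\|W\|_1\le2RL$.

**Lemma 3.3.** *Let $2^{-m/2}\le\varepsilon\le1/10$, $\|a-W\|_1\le\varepsilon$ and $\|p-\frac12\mathbf 1\|_\infty\le1/L$. Then $p$ is a convex combination of 0/1 points $x$ with $ax\ge ap-2\eta(\varepsilon)$. It is also a convex combination of 0/1 points with $ax\le ap+2\eta(\varepsilon)$.*

*Proof.* The reflection $x\mapsto\mathbf 1-x$ reduces the second statement to the first. Write $\eta=\eta(\varepsilon)$. By separation, it suffices to find, for each $c\in\mathbb R^{N+1}$, a 0/1 point $x$ with $ax\ge ap-2\eta$ and $cx\ge cp$.

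Linear programming duality gives

$$\max\{cv\mid av\ge0,\ \|v\|_\infty\le1\}=\min_{\mu\ge0}\|c+\mu a\|_1.$$

Take optimal $v$ and $\mu$, and put $s:=c+\mu a$ and $q:=p+v/L$. Then

$$\|q-\tfrac12\mathbf 1\|_\infty\le2/L,\qquad aq\ge ap,\qquad cq=cp+\|s\|_1/L.$$

Choose a block $B$ with $\|s_B\|_1\le\|s\|_1/L$, and let $J$ be the set of all other coordinates.

Take a vertex of $\{\xi\in[0,1]^J\mid a_J\xi=a_Jq_J\}$ that maximizes $s_J\xi$. It has at most one fractional entry. Round that entry in a direction that does not decrease $s_J\xi$. The resulting 0/1 vector $x_J$ satisfies

$$s_J(x_J-q_J)\ge0,\qquad|a_J(x_J-q_J)|\le\|a\|_\infty\le3/5.$$

Set $t:=a_B(q_B-\frac12\mathbf 1)-a_J(x_J-q_J)-\eta$. Since $\|a_B\|_1\le3R$, we have $|t|\le1/4+3/5+\eta\le1$. Lemma 3.2 now provides $x_B$ with $-2\eta\le a(x-q)\le0$. Thus $ax\ge ap-2\eta$. Moreover,

$$c(x-q)=s(x-q)-\mu a(x-q)\ge-\|s_B\|_1\ge-\|s\|_1/L,$$

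which gives $cx\ge cp$. □

Let $u:=(2,0,\dots,0)$, so that $Wu=1$. Define

$$f_0(x):=W(x-\tfrac12\mathbf 1),\qquad Y:=\{x\in\{0,1\}^{N+1}\mid f_0(x)\le0\},\qquad y_\varepsilon:=\tfrac12\mathbf 1+\varepsilon u.$$

**Proposition 3.4.** *There are absolute constants $C_1$ and $m_0\ge2C_1$ with the following property. Let $m\ge m_0$ and $2^{-m/2}\le\varepsilon\le2^{-m/4}$. If a half-space $H$ contains $Y\cup\{y_\varepsilon\}$, then*

$$y_{(1-C_1/m)\varepsilon}\in\operatorname{conv}(H\cap\{0,1\}^{N+1}).$$

*Proof.* Put $\kappa:=1/(2L(1+4RL))$, $C_1:=48/\kappa$ and $\varepsilon':=(1-C_1/m)\varepsilon$. Take $m_0\ge2C_1$ so large that $2\varepsilon\le1/(2L)$ and $2\varepsilon/\kappa\le2^{-m/8}\le1/10$ throughout the stated range.

Suppose that $ax\le\beta$ is valid for $H\cap\{0,1\}^{N+1}$ and violated by $y_{\varepsilon'}$. The incidence vector of half of the blocks lies in $Y$, and so does its complement. Hence $\frac12a\mathbf 1\le\beta$, and consequently $au>0$. After scaling, $au=1$ and $\beta<\frac12a\mathbf 1+\varepsilon$.

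We first show that $a$ is close to $W$. Let $\sigma$ be the sign vector of $a-W$, and put

$$d:=\kappa\big(\sigma-(W\sigma)u\big)-\varepsilon u.$$

Then $\|d\|_\infty\le1/L$ and $Wd=-\varepsilon\le-2\eta(\varepsilon)$. The second statement of Lemma 3.3, applied to $W$ itself, gives $\frac12\mathbf 1+d\in\operatorname{conv}Y$. Therefore

$$\kappa\|a-W\|_1-\varepsilon=ad<\varepsilon,$$

so $\|a-W\|_1\le\tilde\varepsilon:=2\varepsilon/\kappa$.

Since $\ln(1/\tilde\varepsilon)\ge m/12$, we have $2\eta(\tilde\varepsilon)\le C_1\varepsilon/m$. By the first statement of Lemma 3.3, $y_\varepsilon$ is a convex combination of 0/1 points $x$ with

$$ax\ge ay_\varepsilon-C_1\varepsilon/m=ay_{\varepsilon'}>\beta.$$

None of these points lies in $H$. The complement of $H$ is convex, so $y_\varepsilon\notin H$, a contradiction. □

## 4. HIDING FROM THE SIDE CONSTRAINTS

A family of side constraints could simply contain $Y$. To prevent this, we replace the last coordinate, which has weight zero, by $k\ge4$ new coordinates. The enlarged instance contains many copies of $Y$ with a common center. We will arrange that every admissible side constraint contains the entire cube around at least one copy.

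Call a linear hyperplane in $\mathbb R^k$ *spanned* if it has a basis of $\pm1$ vectors.

**Lemma 4.1.** *There are at least $t_{k-2}$ spanned hyperplanes in $\mathbb R^k$.*

*Proof.* We use the standard description of a threshold set by a vertex of its weight polyhedron (cf. Muroga [1971]). View a threshold set $A$ as a subset of $\{\pm1\}^{k-2}$. The affine functions that are at most $-1$ on $A$ and at least $1$ on its complement form a nonempty pointed polyhedron. Let $\varphi(s)=gs+g_0$ be a vertex.

There are $k-1$ affinely independent points $s^i\in\{\pm1\}^{k-2}$ with $\varphi(s^i)=\pm1$. The vectors $(s^i,1,\varphi(s^i))$ form a basis of the hyperplane

$$\{(s,s_0,s')\mid s'=gs+g_0s_0\}.$$

This hyperplane determines $\varphi$, and hence $A$. □

Let $\mathcal N$ contain one integral normal of each spanned hyperplane. Put $n:=N+k$, and write $\hat z:=2z-\mathbf 1$ for $z\in\mathbb R^k$. Since $f_0$ does not depend on its last argument, we also regard it as a function on $\mathbb R^N$. For $\nu\in\mathcal N$ define

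$$f_\nu(x,z):=f_0(x)+2RL\,\nu\hat z,\qquad X_\nu:=\{(x,z)\in\{0,1\}^N\times\{0,1\}^k\mid f_\nu(x,z)\le0\}.$$

Call $\{0,1\}^N\times\{z\}$ the *fiber* over $z\in\{0,1\}^k$. As $|f_0|\le RL$ on the cube, $X_\nu$ contains the whole fiber over $z$ whenever $\nu\hat z<0$.

**Lemma 4.2.** *Let $\mathcal S$ be a family of subsets of $\{0,1\}^n$ with $|\mathcal S|\,k^k<t_{k-2}$. Then some $\nu\in\mathcal N$ has the following property. For every $S\in\mathcal S\cup\{\{0,1\}^n\}$ with $X_\nu\subseteq S$, there is $z\in\{0,1\}^k$ such that $\nu\hat z=0$ and $S$ contains the fibers over both $z$ and $\mathbf 1-z$.*

*Proof.* Say that $S$ *exposes* $\nu$ if $X_\nu\subseteq S$ and no such $z$ exists. The full cube exposes nothing. By Lemma 4.1, it suffices to show that each $S\in\mathcal S$ exposes at most $k^k$ normals. Let

$$D:=\{\hat z\mid z\in\{0,1\}^k,\ S\text{ does not contain the fiber over }z\}.$$

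Suppose that $S$ exposes $\nu$. Since $X_\nu\subseteq S$, we have $\nu v\ge0$ for all $v\in D$. Moreover, $D$ contains $v$ or $-v$ for each $\pm1$ vector $v\in\nu^\perp$. Hence $D$ contains a basis $v^1,\dots,v^{k-1}$ of $\nu^\perp$. Assign to $\nu$ the vector $p(\nu):=\sum_iv^i$. Each coordinate of this vector has $k$ possible values.

Suppose that $S$ also exposes $\nu'$ and that $p(\nu')=p(\nu)$. Then $\sum_i\nu'v^i=\nu'p(\nu')=0$. All terms are nonnegative, so all vanish. Thus $\nu'$ and $\nu$ are normals of the same hyperplane, and $\nu'=\nu$. The assignment is injective, which proves the bound $k^k$. □

The exposed normals define facets of the cone generated by $D$, or its linear hull if that is a hyperplane. The count is therefore a relative of the factorial bounds on the number of facets of a 0/1 polytope; see Fleiner et al. [2000].

## 5. QUADRATIC LOWER BOUNDS ON THE RANK

Proposition 3.4 and Lemma 4.2 together give the main theorem.

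**Theorem 5.1.** *There are absolute constants $C,\gamma_0>0$ with the following property. Let $C\log n/n\le\delta\le1$, and let $\mathcal S$ be any family of at most $2^{(1-\delta)n^2}$ subsets of $\{0,1\}^n$. Then there is a rational polytope $Q\subseteq[0,1]^n$, defined by two inequalities and the variable bounds, with*

$$\operatorname{rk}_{\mathcal S}(Q)\ge\gamma_0\,\delta^2n^2.$$

*The same bound holds for an almost integral polytope with the same 0/1 points.*

*Proof.* Put $m:=\lfloor\delta n/(8RL)\rfloor$, $N:=2mRL$ and $k:=n-N$. Then $N\le\delta n/4$. If $C$ is large, then $m\ge m_0$ and $k\ge4$. By Theorem 2.4, and again for large $C$,

$$\log t_{k-2}-k\log k\ \ge\ k^2-O(n\log n)\ \ge\ (1-\delta/2)n^2-O(n\log n)\ >\ (1-\delta)n^2.$$

Choose $\nu$ by Lemma 4.2. Let $p_\varepsilon:=\frac12\mathbf 1+(2\varepsilon,0,\dots,0)\in\mathbb R^n$. Since $f_\nu(p_\varepsilon)=\varepsilon$, this point lies outside $\operatorname{conv}X_\nu$ for every $\varepsilon>0$.

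Let $P\subseteq[0,1]^n$ be a polytope whose set of 0/1 points is $X_\nu$. We claim that, for $2^{-m/2}\le\varepsilon\le2^{-m/4}$,

$$p_\varepsilon\in P\quad\Longrightarrow\quad p_{(1-C_1/m)\varepsilon}\in K_{\mathcal S}(P).\tag{5.1}$$

Let $S$ be admissible and let $H\supseteq P$ be a half-space. Take $z$ from Lemma 4.2 and define the affine map

$$\iota:\mathbb R^{N+1}\to\mathbb R^n,\qquad\iota(x,\xi):=\big(x,\ \xi z+(1-\xi)(\mathbf 1-z)\big).$$

It sends $\{0,1\}^{N+1}$ into $S$ and $Y$ into $X_\nu$. It also sends $y_s$ to $p_s$ for every $s$, regardless of which $z$ was chosen. Thus the half-space $\iota^{-1}(H)$ contains $Y\cup\{y_\varepsilon\}$. Applying Proposition 3.4 and then $\iota$ gives $p_{(1-C_1/m)\varepsilon}\in\operatorname{conv}(S\cap H)$. This proves (5.1).

Put $\varepsilon_t:=(1-C_1/m)^t\,2^{-m/4}$. Since $1-s\ge2^{-2s}$ on $[0,1/2]$, we have $\varepsilon_t\ge2^{-m/2}$ for $t\le m^2/(8C_1)$. If $p_{\varepsilon_0}\in P$, then (5.1) and induction give $p_{\varepsilon_t}\in K_{\mathcal S}^t(P)$ for all these $t$. Hence

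$$\operatorname{rk}_{\mathcal S}(P)\ge m^2/(8C_1)=\Omega(\delta^2n^2).$$

It remains to choose $P$. The polytope

$$Q:=\{(x,z)\in[0,1]^n\mid f_\nu(x,z)\le z_1,\ \ f_\nu(x,z)\le1-z_1\}$$

contains $p_{\varepsilon_0}$, and its set of 0/1 points is $X_\nu$. The same holds for $\operatorname{conv}(X_\nu\cup\{p_{\varepsilon_0}\})$. The latter polytope is almost integral because $p_{\varepsilon_0}$ lies in the interior of the cube. □

Two inequalities are the fewest possible, since a polytope defined by one inequality and the variable bounds has rank at most one.

The empty family, together with Remark 2.2, covers the setting of Pokutta [2011].

**Corollary 5.2.** *There are polytopes $Q_n\subseteq[0,1]^n$ of rank $\Omega(n^2)$ simultaneously for all $GCG_S$ with $\{0,1\}^n\subseteq S\subseteq\mathbb Z^n$ and for all cutting-plane operators that preserve 0/1 points and deduce from single inequalities.*

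Larger families cover operators that use many inequalities for each cut.

**Corollary 5.3.** *Fix $\alpha<1$, and let $q=q(n)$ and $A=A(n)$ be positive integers with $q\log(2A+1)\le\alpha n$. Consider all systems consisting of one arbitrary inequality valid for $P$ and $q$ inequalities valid for $P_I$ whose left-hand sides have coefficients in $\{-A,\dots,A\}$. The operator that intersects the convex hulls of the 0/1 solution sets of these systems has worst-case rank $\Theta(n^2)$ in $[0,1]^n$.*

*Proof.* An inequality with such coefficients defines one of at most $(2A+1)^n(nA+2)$ subsets of $\{0,1\}^n$. The intersections of $q$ of these sets form a family of size at most $2^{\alpha n^2+O(n\log n)}$. For large $n$, apply Theorem 5.1 with $\delta=(1-\alpha)/2$. The upper bound follows from Theorem 2.3. □

For example, each cut may use a second inequality with coefficients up to $2^{0.99n}$, or $\lfloor n/2\rfloor$ further inequalities with coefficients in $\{0,\pm1\}$.

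## 6. OPERATORS USING ALMOST $n^2$ BITS

We now show that the quadratic lower bound fails whenever $\delta$ tends to zero. First we construct a family that approximates every inequality having many nearly tight 0/1 points. Then we show that, once few nearly tight points remain, further progress is fast.

In the next lemma, level sets are taken within $\{0,1\}^n$.

**Lemma 6.1.** *For every integer $2\le h\le n$ there is a family $\mathcal S$ with $\emptyset\in\mathcal S$ and*

$$\log|\mathcal S|\le n^2-h^2+O(n\log n)$$

*that has the following property. If an affine function $f$ satisfies $|f|\le1$ at $2^h$ or more 0/1 points, then some $S\in\mathcal S$ satisfies*

$$\{f\le0\}\subseteq S\subseteq\{f\le3n^3\}.\tag{6.1}$$

*Proof.* A *code* is an ordered list of $n+1$ affinely independent 0/1 points, each labeled by an integer in $[-3n^3,1]$. It determines an affine function $\varphi$ by interpolation, and thus the set $\{\varphi\le0\}$. The number $U$ of codes is at most $2^{n^2+O(n\log n)}$. We show that at least $2^{h(h-1)}$ codes give a set satisfying (6.1).

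First, at most $2^i$ points of $\{0,1\}^n$ have Euclidean distance less than $1/(2n)$ from an affine subspace of dimension $i<n$. To see this, choose an $i\times i$ minor of largest absolute value in a basis matrix of its direction space. By Cramer's rule, every coordinate on the subspace is an affine function of the $i$ selected coordinates, with slopes in $[-1,1]$. Two nearby 0/1 points that agree in the selected coordinates then differ by less than $(i+1)/n\le1$ in every coordinate, so they are equal.

Consequently there are at least $2^{h(h-1)}$ sequences $x^1,\dots,x^h$ in $\{|f|\le1\}$ in which each point after the first has distance at least $1/(2n)$ from the affine hull of its predecessors. Fix such a sequence.

Put $\ell_1:=1$. For $i>1$, choose an affine function $\ell_i$ that vanishes at $x^1,\dots,x^{i-1}$, equals one at $x^i$, and has gradient of length at most $2n$. Then $|\ell_i|\le2n^{3/2}$ on the cube. Successively choose $|\lambda_i|\le1/2$ so that

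$$\tilde f:=f+\sum_{i=1}^h\lambda_i\ell_i-n^3$$

is integral at $x^1,\dots,x^h$. On the cube we have $f-2n^3\le\tilde f\le f$. In particular $\tilde f(x^i)\in[-3n^3,1]$.

Consider the affine functions $\varphi$ that agree with $\tilde f$ at $x^1,\dots,x^h$ and satisfy

$$\varphi\le0\ \text{ on }\{f\le0\},\qquad\varphi\ge-3n^3\ \text{ on }\{0<f\le3n^3\},\qquad\varphi\ge1\ \text{ on }\{f>3n^3\}.$$

They form a polyhedron containing $\tilde f$. It is pointed, because every 0/1 point contributes a constraint. At a vertex, extend the $h$ equations to $n+1$ independent tight constraints. This yields a code that starts with $x^1,\dots,x^h$ and whose set satisfies (6.1). Different sequences give different codes, as required.

Now draw $\lceil3n^2U2^{-h(h-1)}\rceil$ codes independently and uniformly. For a given $f$, the probability that none satisfies (6.1) is at most $\exp(-3n^2)$. Condition (6.1) depends only on a pair of threshold sets, and there are at most $2^{2n^2}$ such pairs. Some draw therefore works for all $f$. Take its sets together with $\emptyset$. □

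For the next two lemmas, fix a family $\mathcal S$ and a polytope $P\subseteq[0,1]^n$, and write $P_t:=K_{\mathcal S}^t(P)$. The *depth* of an inequality is the least integer $t\ge1$ such that it is valid on $P_{t+2\dim F}\cap F$ for every nonempty face $F$ of the cube. The induction over faces below follows Eisenbrand and Schulz [2003].

**Lemma 6.2.** *Let $ax\le\beta$ have depth at most $t$.*

1. *Every inequality valid for the 0/1 solutions of $ax\le\beta$ has depth at most $t+1$.*
2. *If $a$ and $\beta$ are integral and $ax\le\beta-1$ is valid for $P_I$, then $ax\le\beta-1$ has depth at most $t+2$.*

*Proof.* We first show that, for every $s\ge0$, face $F$ and half-space $H$,

$$P_s\cap F\subseteq H\quad\Longrightarrow\quad P_{s+1}\cap F\subseteq\operatorname{conv}(H\cap\{0,1\}^n).\tag{6.2}$$

The $\ell_1$-distance to $F$ is an affine function on the cube. Add a large multiple of it to the right-hand side of the inequality defining $H$. The new inequality holds at all vertices of $P_s$ and agrees with the old one on $F$. Taking the hull of its 0/1 solutions and intersecting with $F$ proves (6.2), and statement (1) follows.

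For (2), use induction on $d=\dim F$. The case $d=0$ is the hypothesis on $P_I$. Let $d\ge1$, and let $x_i$ be a free coordinate of $F$. On $P_{t+2d}\cap F$ we have $ax\le\beta$. By induction, we also have $ax\le\beta-1$ at those of its points where $x_i\in\{0,1\}$. Hence this compact set satisfies

$$ax+x_i<\beta+1\qquad\text{and}\qquad ax-x_i<\beta.$$

By (6.2), one round gives $ax+x_i\le\beta$ and $ax-x_i\le\beta-1$ on $F$. These imply $ax\le\beta-\frac12$. A second round gives $ax\le\beta-1$. □

**Lemma 6.3.** *Let $cx\le\beta$ be valid for $P_I$. Suppose that $\tau>0$, $g\ge0$ and $a\in\mathbb Z^n$ satisfy*

$$|(a-\tau c)x|\le\max\{g,\ \tau|cx-\beta|/2\}\qquad\text{for all }x\in\{0,1\}^n.\tag{6.3}$$

*If $s\ge0$ and $cx\le\beta+s$ has depth at most $t$, then $cx\le\beta+2g/\tau$ has depth at most $t+3\tau s+4$.*

*Proof.* For a 0/1 point $x$ put $v:=\tau(cx-\beta)$. Then

$$ax-\tau\beta\le v+\max\{g,|v|/2\},$$

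and the right-hand side increases with $v$. So $ax\le\lfloor\tau\beta+g\rfloor$ is valid for $P_I$. By Lemma 6.2(1), the inequality $ax\le\lfloor\tau\beta+g+\frac32\tau s\rfloor$ has depth at most $t+1$.

The two right-hand sides differ by at most $\frac32\tau s+1$. By Lemma 6.2(2), the stronger inequality has depth at most $t+3\tau s+3$. A 0/1 point with $v>2g$ violates it, since then $ax-\tau\beta\ge v/2>g$. Lemma 6.2(1) completes the proof. □

To choose the factors $\tau$ we use a multiscale form of Dirichlet's theorem. To our knowledge, choosing the factor freely at each scale and bounding the total error is the idea behind the bound of Del Pia [2026], and we claim no novelty for it. We include a proof of the form needed here.

**Lemma 6.4.** *For $c\in\mathbb R^n$ and $j\in\mathbb Z$, let $\theta_j:=\min_{8^j\le\tau\le8^{j+1}}\max_i\langle\tau c_i\rangle$. Then, for $0<\theta\le1$,*

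$$\sum_j\min\{\theta_j,\theta\}\le n\theta\log(3/\theta).$$

*Proof.* Fix $0<s\le1/2$, and let $\Phi(\tau):=\prod_i\max\{0,1-\langle\tau c_i\rangle/s\}$. The periodic function $\max\{0,1-\langle\cdot\rangle/s\}$ has nonnegative Fourier coefficients with sum one and constant term $s$. Hence $\Phi(\tau)=\sum_\xi\Phi_\xi\exp(2\pi\mathrm i\xi\tau)$, where $\Phi_\xi\ge0$, $\sum_\xi\Phi_\xi=1$ and $\Phi_0\ge s^n$. Put

$$A(T):=\frac1T\int_{-T}^T\Big(1-\frac{|\tau|}T\Big)\Phi(\tau)\,d\tau=\sum_\xi\Phi_\xi\Big(\frac{\sin\pi\xi T}{\pi\xi T}\Big)^2.$$

The last expression shows that $s^n\le A(2T)\le A(T)\le1$.

If $\theta_j\ge s$, then $\Phi$ vanishes for $8^j\le|\tau|\le8^{j+1}$. With $I:=\int_{-8^j}^{8^j}\Phi$, we obtain

$$A(8^{j+1})\le\frac I{8^{j+1}}\le\frac12A(2\cdot8^j)\le\frac12A(8^j).$$

This can happen for at most $n\log(1/s)$ indices $j$. For $s>1/2$ there are no indices with $\theta_j\ge s$. Integrating these counts over $0<s\le\theta$ proves the lemma. □

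**Theorem 6.5.** *There is an absolute constant $C$ such that, for $C\log n/n\le\delta\le1$,*

$$r\big(n,(1-\delta)n^2\big)=O\big(\delta^{1/4}\log(2/\delta)\,n^2\big).$$

*Proof.* For $\delta>1/2$, use Theorem 2.3. Otherwise put $h:=\lceil\sqrt{2\delta}\,n\rceil\le n$ and $\theta:=\sqrt{h/n}=\Theta(\delta^{1/4})$. If $C$ is large, the family $\mathcal S$ from Lemma 6.1 has at most $2^{(1-\delta)n^2}$ members.

If $P_I=\emptyset$, one round suffices because $\emptyset\in\mathcal S$. Otherwise, by Cramer's rule, $P_I$ is described by integral inequalities $cx\le\beta$ with $\|c\|_\infty\le n^n$, each tight at some 0/1 point. Fix one of them, and define

$$\Sigma_j:=\{x\in\{0,1\}^n\mid|cx-\beta|\le2n\,8^{-j}\}.$$

Let $j_1$ be the least integer with $8^{j_1}>2n$. Let $j^*$ be the largest $j\le j_1$ with $|\Sigma_j|\ge2^h$. Since $|cx-\beta|\le n^{n+1}$ on the cube, $j^*$ exists and $j_1-j^*=O(n\log n)$.

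For each $j$, condition (6.3) can be met with some $\tau_j\in[8^j,8^{j+1}]$ and

$$g_j:=\begin{cases}n&\text{if }j\le j^*,\\ n\min\{\theta_j,\theta\}&\text{if }j>j^*.\end{cases}$$

Indeed, rounding to the nearest integral vector achieves $g=n\theta_j\le n$ for every $j$. For $j>j^*$ we can also achieve $g=n\theta=\sqrt{nh}$, as follows. Take $\tau=8^j$, and round the entries of $\tau c$ independently and without bias to adjacent integers. By Hoeffding's inequality, $|(a-\tau c)x|>\sqrt{nh}$ has probability at most $2\exp(-2h)$ for each 0/1 point $x$. Since $|\Sigma_j|<2^h$, some rounding works on all of $\Sigma_j$. Outside $\Sigma_j$, the error is at most $n\le\tau|cx-\beta|/2$.

Put $s_j:=2g_j/\tau_j$. Lemma 6.1, applied to $f(x)=8^{j^*}(cx-\beta)/(2n)$, supplies an admissible set on which $cx\le\beta+6n^48^{-j^*}$. This inequality has depth one. So $cx\le\beta+s_{j_0}$ has depth one for some $j_0\le j^*$ with $j^*-j_0=O(\log n)$.

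By Lemma 6.3, passing from $s_j$ to $s_{j+1}$ adds at most $3\tau_{j+1}s_j+4\le384g_j+4$ to the depth. Finally $s_{j_1}<1$, so Lemma 6.2(1) gives $cx\le\beta$ at the cost of one more unit. By Lemma 6.4, its depth is at most

$$2+\sum_{j=j_0}^{j_1-1}(384g_j+4)\le O(n\log n)+384\,n^2\theta\log(3/\theta).$$

The rank exceeds the largest such depth by at most $2n$. The terms of order $n\log n$ are absorbed because $\delta\ge C\log n/n$. □

Since $r(n,b)$ is nonincreasing in $b$, Theorems 5.1 and 6.5 give the following characterization.

**Corollary 6.6.** *Let $b(n)\ge0$. Then $r(n,b(n))=\Theta(n^2)$ if and only if $\limsup_{n\to\infty}b(n)/n^2<1$.*

## 7. CONCLUSIONS

As a constraint on 0/1 points, a linear inequality carries $(1-o(1))n^2$ bits. Our results refine Pokutta's contrast between one and two inequalities accordingly. Side constraints carrying any fixed fraction $\alpha<1$ of this information leave the worst-case rank quadratic, whatever their form and however much computation is spent on a cut. When the fraction tends to one, suitably chosen side constraints make the rank subquadratic.

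Two questions remain open. The dependence on $\delta$ lies between $\delta^2$ and $\delta^{1/4}\log(2/\delta)$, and we have not determined it. Also, the normal $\nu$ is obtained by counting. For concrete families, such as those in Corollary 5.3, it would be useful to have explicit hard polytopes.
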